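# A Sharp Threshold for Global Optimality in Nonconvex One-Bit and Exponential Family Matrix Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when factorized one-bit matrix completion is free of spurious local minima, a question left open by Wang, Zhang and Gu (2016). The unknown $d_1\times d_2$ matrix has rank $r^*$ and bounded entries. The factors have $r\ge r^*$ columns and carry a ridge penalty. The entrywise loss is continued quadratically outside the parameter range and has condition number $\kappa$. If $\kappa<1+2\sqrt{r/r^*}$, every second-order stationary point has mean squared error $O(r^*d\log d/n)$ from $n$ random entries, where $d=d_1+d_2$. No assumption on incoherence or on the singular values is needed. Every such point is also an exact global minimizer if $r\ge\frac32r^*$, or if $r=r^*$ and the signal dominates the noise. For every exponential family, we prove that the threshold cannot be raised. For the logistic link at the exact rank, the critical bound on the entries is $\log(5+2\sqrt6)$.

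## 1 Introduction

Ratings, votes and counts are often modeled as noisy, partial observations of a low-rank matrix. Nuclear norm estimators for such data are well understood (Koltchinskii et al., 2011; Negahban and Wainwright, 2012; Davenport et al., 2014; Lafond, 2015), but they are expensive to compute. Large problems are therefore solved by writing $X=UV^\top$ and running a local search over two thin factors. Wang, Zhang and Gu (2016) analyzed this approach for a general class of losses. Their analysis needs a starting point near the truth, and their initialization is guaranteed to supply one when the condition number of the loss is below $4/3$. They left open whether every local minimum is globally optimal in one-bit matrix completion and similar models, which would make initialization unnecessary.

In this paper, we show that the answer is governed by the inequality
$$\kappa<1+2\sqrt{r/r^*},$$
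where $\kappa$ is the ratio of the largest to the smallest curvature of the entrywise loss.

- When it holds, every second-order stationary point of the ridge-penalized objective attains the minimax rate up to one logarithm. We assume only that the unknown matrix has low rank and bounded entries.
- These points are exact global minimizers once $r\ge\frac32r^*$. The same holds at $r=r^*$ under a signal condition of the form assumed by Wang et al.
- When the inequality is reversed, every exponential family has correctly specified instances with local minima of constant mean squared error, however many entries are observed.

The difficulty is that a completion loss is not restricted strongly convex over all low-rank matrices, since it is flat along any unobserved entry. The usual remedy adds a penalty that enforces incoherence, and the resulting analyses lose powers of the rank. We show that at a stationary point the sampled loss obeys the convexity and smoothness inequalities of a fully observed loss, with constants off by only $1+\epsilon$ and additive errors below the statistical error. This precision is what allows us to reach the exact threshold.

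**Notation.** We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. The largest absolute entry is $\|\cdot\|_\infty$ and the largest row norm is $\|\cdot\|_{2,\infty}$. The Euclidean norm of a vector is $|\cdot|$. Row $i$ of $A$ is $A_i$, and $\sigma_i(A)$ is its $i$-th largest singular value. For a matrix $A$ with $d=d_1+d_2$ rows, $A_U$ and $A_V$ are its first $d_1$ and last $d_2$ rows. The entrywise product is $\circ$, and $J_q$ is the $q\times q$ all-ones matrix. We assume $d_1,d_2\ge2$.

## 2 Related Work

Ge et al. (2016, 2017) and Chen and Li (2019) ruled out spurious local minima in matrix completion. They treat the squared loss, penalize large rows, and need a sample size at least quadratic in the rank. Cai et al. (2026) and Hariri (2026) reach sample sizes linear in the rank, for particular algorithms applied to noiseless incoherent matrices. Ding et al. (2020) handle non-quadratic losses by a projected method that calls a regularity oracle.

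Landscape results for general losses (Zhu et al., 2018; Bi and Lavaei, 2020; Bi et al., 2022) assume restricted strong convexity in all low-rank directions. Their one-bit applications thus require every entry to be observed. In that setting, the logit bound $2.29$ appears as a sufficient condition in Bi et al. (2022). Weighted least squares has spurious local minima (Srebro and Jaakkola, 2003), already for $2\times2$ matrices with weight ratio above $3$ (Zhu et al., 2018).

The closest work is Zhang (2022) and McRae and Zhang (2026). They found the constant $1+2\sqrt{r/r^*}$ under strong convexity and restricted isometry, and showed it to be sharp using specially designed quadratic losses. Their exact optimality results assume that the convex problem has a low-rank solution. McRae (2026, Remark 1.8) notes that matrix completion lies outside even his weakened isometry framework, and suggests that some regularity of stationary points would be needed. We supply that regularity, prove that the convex solution has low rank, and show that the constant is sharp within each fixed exponential family.

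Our sampling inequality uses the level-set method of Bourgain (2014) and Haviv and Regev (2016). Burstein et al. (2026) save a logarithm for subsampled Fourier matrices by an entropic descent, and our argument is of the same type. Our log-determinant potential comes from online learning (Christiano, 2014). Related max-norm bounds, with more logarithms, are due to Foygel and Srebro (2011).

## 3 Low-Rank Matrix Completion

### 3.1 General Problem Setup

Let $X^*\in\mathbb R^{d_1\times d_2}$ satisfy $\operatorname{rank}X^*\le r^*$ and $\|X^*\|_\infty\le\alpha$, where $r^*\ge1$ and $\alpha>0$. Each index $(i,j)$ belongs to the observed set $\Omega$ independently, with probability $p_{ij}\ge p>0$. Given scalar losses $\ell_{ij}$, define
$$\mathcal L(X)=\sum_{(i,j)\in\Omega}\frac{\ell_{ij}(X_{ij})}{p_{ij}},\qquad \|M\|_\Omega^2=\sum_{(i,j)\in\Omega}\frac{M_{ij}^2}{p_{ij}}.$$
The *energy* of a row or column of $M$ is its contribution to $\|M\|_\Omega^2$. Sampling is *uniform* if all $p_{ij}=p$, and then $n=pd_1d_2$ is the expected sample size.

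### 3.2 Illustrative Examples

#### 3.2.1 Exponential Family Matrix Completion

The responses $y_{ij}$ are independent of each other and of $\Omega$. They have density $\exp(yX^*_{ij}-\psi(X^*_{ij}))$ with respect to a fixed measure. We assume that $\psi$ is finite near $[-\alpha,\alpha]$, with $\psi''>0$. The loss is $\ell_{ij}(x)=\psi(x)-y_{ij}x$, and its condition number is the ratio of Fisher informations
$$\kappa_\alpha=\max_{|x|\le\alpha}\psi''(x)\Big/\min_{|x|\le\alpha}\psi''(x).$$
For Poisson counts, $\kappa_\alpha=e^{2\alpha}$.

#### 3.2.2 One-Bit Matrix Completion

With the logistic link, $y_{ij}\in\{0,1\}$ and $\psi(x)=\log(1+e^x)$. Hence $\kappa_\alpha=(1+\cosh\alpha)/2$.

#### 3.2.3 Matrix Completion with Unknown Sampling Probabilities

Suppose only that $p\le p_{ij}\le\kappa p$. The unweighted loss $\frac1{2p}\sum_\Omega(X_{ij}-y_{ij})^2$ corresponds to $\ell_{ij}(x)=\frac{p_{ij}}{2p}(x-y_{ij})^2$, whose curvature lies in $[1,\kappa]$.

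## 4 The Proposed Estimator

We replace the constraint $\|X\|_\infty\le\alpha$ by a soft version. Outside $[-\alpha,\alpha]$, each $\ell_{ij}$ is replaced by its second-order Taylor polynomial at the nearer endpoint. This leaves the likelihood unchanged on the parameter space and extends its curvature bounds to all of $\mathbb R$. We then minimize, without constraints,
$$F(U,V)=\mathcal L(UV^\top)+\frac\lambda2\big(\|U\|_F^2+\|V\|_F^2\big),\qquad U\in\mathbb R^{d_1\times r},\ V\in\mathbb R^{d_2\times r}.\tag{4.1}$$
We always have $F(U,V)\ge\mathcal L(UV^\top)+\lambda\|UV^\top\|_*$. Equality holds when the factors are *balanced*, that is, $U^\top U=V^\top V$.

## 5 Main Theory

**Definition 5.1.** A pair $(U,V)$ is a *second-order stationary point* if $\nabla F(U,V)=0$ and $\nabla^2F(U,V)\succeq0$.

Every local minimizer is such a point. Our guarantees apply to any algorithm that converges to one, from any initialization. We impose two conditions.

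**Condition 5.2** (Curvature). Each $\ell_{ij}$ is twice continuously differentiable, and $0<\mu\le\ell_{ij}''\le L=\kappa\mu$ on $\mathbb R$.

**Condition 5.3** (Noise level $\zeta$). We have $\zeta\ge L\alpha$ and $\|\nabla\mathcal L(X^*)\|_2\le\zeta\sqrt{d\log d/p}$. Every row and column of the score matrix $(\ell_{ij}'(X^*_{ij}))$ has energy at most $\zeta^2d$.

### 5.1 Results for the Generic Model

**Theorem 5.4.** Let $\rho\ge1$ and $1\le\kappa<1+2\sqrt\rho$. There is a constant $C_0=C_0(\kappa,\rho)$ with the following property. Fix $X^*,\mu,\zeta,\lambda$, and suppose
$$pd\ge\log d,\qquad\lambda\ge C_0\,\zeta\sqrt{d\log d/p}.$$
With probability at least $1-d^{-3}$ over $\Omega$, the statements below hold for all losses satisfying Conditions 5.2 and 5.3, all $r\ge\rho r^*$, and all second-order stationary points $(U,V)$ of (4.1).

**(a)** $\|UV^\top-X^*\|_F\le C_0\sqrt{r^*}\,\lambda/\mu$.

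**(b)** If $\rho>(\kappa+1)^2/(4\kappa)$, then $(U,V)$ is a global minimizer of $F$, and $UV^\top$ minimizes $\mathcal L(X)+\lambda\|X\|_*$ over all matrices.

**(c)** If $r=r^*$ and $\sigma_r(X^*)\ge C_0\sqrt r\,\lambda/\mu$, then $(U,V)$ is the global minimizer of $F$, which is unique up to a common orthogonal transformation of the factors.

**Remark 5.5.** The extra hypothesis in (b) is automatic for $\rho\ge3/2$, because then
$$\frac{(\kappa+1)^2}{4\kappa}<1+\frac{\rho}{1+2\sqrt\rho}\le\rho.$$
The signal condition in (c) has the same form as the one in Theorem 5.8 of Wang et al. (2016). Parts (a) and (b) need no such condition, and the error in (a) does not grow with $r$.

### 5.2 Results for Specific Examples

#### 5.2.1 Exponential Family Matrix Completion

Here sampling is uniform and $pd\ge\log^3d$. For bounded responses, $pd\ge\log d$ suffices. The constants $c,C,C'>0$ depend only on the family, $\alpha$ and $\rho$.

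**Corollary 5.6.** Suppose $\rho\ge1$, $\kappa_\alpha<1+2\sqrt\rho$ and $r\ge\rho r^*$. Let $\lambda=C\sqrt{d\log d/p}$. With probability at least $1-2d^{-3}$, statements (a)–(c) hold at every second-order stationary point. In particular,
$$\frac{\|UV^\top-X^*\|_F^2}{d_1d_2}\le C'\,\frac{r^*d\log d}{n}.\tag{5.1}$$

The rate (5.1) is minimax optimal up to the factor $\log d$ (Lafond, 2015). The next theorem is the converse.

**Theorem 5.7.** Suppose $\rho\ge1$ and $\kappa_\alpha>1+2\sqrt\rho$. There are integers $r^*$ and $r\ge\rho r^*$, and a square matrix $X_0^*$ of rank $r^*$ with $\|X_0^*\|_\infty<\alpha$, with the following property. Let $X^*=X_0^*\otimes J_q$ for any $q$, and let $C\sqrt{d\log d/p}\le\lambda\le cd$. With probability at least $1-2d^{-3}$, $F$ has a local minimizer satisfying
$$F(U,V)\ge\min F+cd^2,\qquad\|UV^\top-X^*\|_F^2\ge cd^2.$$
If $\rho=1$, one can take $r=r^*=3$.

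These instances have bounded incoherence and nonzero singular values of order $d$. The failure is therefore not caused by spikiness or by a weak signal.

#### 5.2.2 One-Bit Matrix Completion

Substituting $\kappa_\alpha=(1+\cosh\alpha)/2$ answers the question of Wang et al.

**Corollary 5.8.** For the logistic link and $\rho\ge1$, put $\alpha_\rho=\operatorname{arcosh}(1+4\sqrt\rho)$, so that $\alpha_1=\log(5+2\sqrt6)\approx2.292$.

1. If $\alpha<\alpha_\rho$ and $r\ge\rho r^*$, then on the event of Corollary 5.6 every local minimum satisfies (5.1). Every local minimum is global if $\rho\ge3/2$, or if $r=r^*$ and $\sigma_r(X^*)\ge C'\sqrt{rd\log d/p}$.
2. If $\alpha>\alpha_\rho$, the instances of Theorem 5.7 have non-global local minima with constant mean squared error.

**Remark 5.9.** Part 2 is not an artifact of our estimator. It also holds without the quadratic continuation. For $\rho=1$ it holds for the constrained objective (4.1) of Wang et al. as well (Section B.2). For other links, such as the probit, Theorem 5.4 applies with $\kappa=L_\alpha/\mu_\alpha$, the ratio of the curvature bounds in their (5.1)–(5.2). We do not claim sharpness for those links.

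#### 5.2.3 Matrix Completion with Unknown Sampling Probabilities

With independent centered sub-exponential noise and $pd\ge\log^3d$, Lemma B.1 verifies Condition 5.3. Theorem 5.4 then applies without knowledge of the $p_{ij}$, provided they vary by a factor below $1+2\sqrt\rho$.

## 6 Conclusions

For each exponential family, the worst-case landscape of factorized matrix completion changes at $\kappa_\alpha=1+2\sqrt{r/r^*}$. The threshold is the same with order $r^*d\log d$ observations as with all of them.

Several questions remain. When $r/r^*\le(\kappa+1)^2/(4\kappa)$ and part (c) does not apply, we prove statistical accuracy but not exact global optimality. The converse chooses the ranks, so a prescribed small rank may tolerate a larger $\kappa$. We do not treat equality in the threshold, and we prove no convergence rate for a specific algorithm.

# A Proofs of the Main Theory

Dividing $F$ by $\mu$, we assume $\mu=1$, $L=\kappa$ and $\zeta\ge\kappa\alpha$. In Appendices A and C, the letter $C$ denotes constants depending only on $\kappa$ and $\rho$. They never depend on the small number $\epsilon=\epsilon(\kappa,\rho)$, which is chosen last. We take $C_0\ge\epsilon^{-4}$ and set
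$$\omega=\frac{\log d}p,\qquad R=\frac{\zeta^2d}{\epsilon\lambda},\qquad\nu=\frac{2\zeta^2d}{(\epsilon\lambda)^2}.$$
Then $1\le\omega\le d$ and
$$\zeta\sqrt{d\omega}\le\epsilon^4\lambda,\qquad\omega R\le\epsilon^7\lambda,\qquad\omega\nu\le2\epsilon^6.\tag{A.1}$$

Let $X^\circ=P^\circ\Sigma^\circ Q^{\circ\top}$ consist of the singular components of $X^*$ with singular value at least $\epsilon\lambda$. Let $Z^\circ=[P^\circ;Q^\circ](\Sigma^\circ)^{1/2}$, and let $\mathcal T=\{P^\circ A^\top+BQ^{\circ\top}\}$ be the tangent space at $X^\circ$. Rows and columns of $X^*$ have squared norm at most $\zeta^2d$. Therefore
$$\|Z^\circ\|_{2,\infty}^2\le R,\qquad\|\mathcal P_{\mathcal T}(e_ie_j^\top)\|_F^2\le|P_i^\circ|^2+|Q_j^\circ|^2\le\nu.$$
The remainder satisfies $\|X^*-X^\circ\|_F^2\le\epsilon^2r^*\lambda^2$ and $\|X^*-X^\circ\|_\infty^2\le\zeta^2d$. By Bernstein's inequality (Lemma D.1), with probability at least $1-d^{-4}$,
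$$\|X^*-X^\circ\|_\Omega^2\le C\epsilon^2r^*\lambda^2,\quad\text{and the rows and columns of the all-ones matrix have energy at most }Cd.\tag{A.2}$$

The proof rests on six lemmas, which are proved in Appendix C.

**Lemma A.1** (Sampling). With probability at least $1-d^{-4}$, the following holds for all $\delta\in(0,1]$ and all $M=M_0+AB^\top$, where $M_0\in\mathcal T$ and $A,B$ have any number of columns:
$$\big|\|M\|_\Omega^2-\|M\|_F^2\big|\le\delta\|M\|_F^2+C\delta^{-3}\omega\,\Gamma^2,$$
where $\Gamma^2=\nu\|M_0\|_F^2+\|A\|_{2,\infty}^2\|B\|_F^2+\|A\|_F^2\|B\|_{2,\infty}^2$.

From now on we work on this event and on (A.2), and everything is deterministic. For a stationary point $Z=[U;V]$ write
$$X=UV^\top,\quad\Delta=X-X^*,\quad G=\nabla\mathcal L(X),\quad G^*=\nabla\mathcal L(X^*),\quad k=\operatorname{rank}X.$$
Let $X=P\Sigma Q^\top$ be a compact singular value decomposition. Put $\sigma=\sigma_r(X)$, which is $0$ if $k<r$. A matrix $N$ is called *transverse* if $P^\top N=0$ and $NQ=0$.

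**Lemma A.2** (Stationarity). At a stationary point the factors are balanced, $\|Z\|_{2,\infty}^2\le R$, and $G=-\lambda PQ^\top+G_\perp$ with $G_\perp$ transverse. Every row and column of $(\ell'_{ij}(X_{ij}))$ has energy at most $C\zeta^2d$.

**Lemma A.3** (Curvature). At a stationary point,
$$\|\Delta\|_\Omega^2\ge(1-C\epsilon)\|\Delta\|_F^2-C\epsilon(k+r^*)\lambda^2.$$

**Lemma A.4** (Smoothness). Let $g$ be any matrix whose rows and columns have energy at most $\Lambda$. Put $D_{ij}=g_{ij}/p_{ij}$ on $\Omega$ and $D_{ij}=0$ elsewhere. For every $\delta\in(0,1]$,
$$\sum_i\big(\sigma_i(D)-C\delta^{-2}\sqrt{\Lambda\omega}\big)_+^2\le(1+5\delta)\|g\|_\Omega^2.$$

Apply Lemma A.4 with $\delta=1$ to a submatrix of $(\ell'_{ij}(X_{ij}))$. It shows that at a stationary point
$$\text{any }m\text{ rows, or any }m\text{ columns, of }G\text{ have spectral norm at most }C\zeta\sqrt{d(m+\omega)}.\tag{A.3}$$

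**Lemma A.5** (Gradient bound). At a second-order stationary point, $\|G_\perp\|_2\le(1+C\epsilon)(\lambda+\kappa\sigma)$.

The last lemma is pure linear algebra, and its symbols are not tied to $F$.

**Lemma A.6.** Let $K\ge1$ and $\lambda,\sigma\ge0$. Let $X=P\Sigma Q^\top$ have rank $k$, with all nonzero singular values at least $\sigma$. Let $\operatorname{rank}X^*\le r^*$ and $\Delta=X-X^*$. Let $G=-\lambda PQ^\top+G_\perp$, where $G_\perp$ is transverse and $\|G_\perp\|_2\le\sqrt K\lambda+K\sigma$. Put $c_K=(K-1)^2/(4K)$ and $\Phi=(\lambda+\sigma)(\lambda+K\sigma)$. Then
$$\langle G-\Delta,\,G-K\Delta\rangle\ge k\Phi-r^*\max\{\Phi+c_K\lambda^2,\ Kc_K\Phi\}.$$

## A.1 Proof of Theorem 5.4(a) and (b)

Choose $\eta\in(0,1/2)$ so small that $K=(\kappa+\eta)/(1-\eta)$ satisfies $Kc_K=(K-1)^2/4<\rho$. Under the hypothesis of (b), also require $1+c_K=(K+1)^2/(4K)<\rho$.

Let $g_{ij}=\ell'_{ij}(X_{ij})-\ell'_{ij}(X^*_{ij})$. Condition 5.2 gives $(g_{ij}-\Delta_{ij})(g_{ij}-\kappa\Delta_{ij})\le0$. Summing over $\Omega$ with weights $1/p_{ij}$,
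$$\|g\|_\Omega^2+\kappa\|\Delta\|_\Omega^2\le(\kappa+1)\langle G-G^*,\Delta\rangle.\tag{A.4}$$

Obtain $\bar G$ from $G$ by replacing each singular value $s$ with $(s-\epsilon\lambda)_+$. Then $\bar G=-\bar\lambda PQ^\top+\bar G_\perp$, with $\bar\lambda=(1-\epsilon)\lambda$ and $\bar G_\perp$ transverse. In particular, $k\bar\lambda^2\le\|\bar G\|_F^2$.

The rows and columns of $g$ have energy at most $\Lambda=C\zeta^2d$. By (A.1), $C\epsilon^{-2}\sqrt{\Lambda\omega}+\|G^*\|_2\le\epsilon\lambda$. Weyl's inequality and Lemma A.4, applied to $D=G-G^*$, therefore give
$$\|\bar G\|_F^2\le(1+5\epsilon)\|g\|_\Omega^2.$$
Since $\Delta$ has rank at most $k+r^*$, we also have $\langle G-G^*-\bar G,\Delta\rangle\le2\epsilon\lambda\sqrt{k+r^*}\|\Delta\|_F$. Inserting these bounds and Lemma A.3 into (A.4) yields
$$\|\bar G\|_F^2+\kappa\|\Delta\|_F^2-(\kappa+1)\langle\bar G,\Delta\rangle\le C\epsilon\big(\|\bar G\|_F^2+\|\Delta\|_F^2+r^*\lambda^2\big).$$
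By Cauchy–Schwarz, this first implies
$$\|\bar G\|_F^2\le C(\|\Delta\|_F^2+r^*\lambda^2).\tag{A.5}$$
Because $(1-\eta)(\kappa+\eta)\le\kappa-\eta^2$, for small $\epsilon$ it then implies
$$\big\langle\bar G-(1-\eta)\Delta,\ \bar G-(\kappa+\eta)\Delta\big\rangle\le-\tfrac12\eta^2\|\Delta\|_F^2+C\epsilon r^*\lambda^2.$$

As $K>1$, Lemma A.5 gives $\|\bar G_\perp\|_2\le\sqrt K\bar\lambda+(\kappa+\eta)\sigma$ for small $\epsilon$. So Lemma A.6 applies to $(1-\eta)X$, $(1-\eta)X^*$ and $\bar G$, with parameters $\bar\lambda$ and $(1-\eta)\sigma$. With the corresponding $\Phi\ge\bar\lambda^2$, we get
$$\tfrac12\eta^2\|\Delta\|_F^2+k\Phi\le r^*\max\{\Phi+c_K\bar\lambda^2,\ Kc_K\Phi\}+C\epsilon r^*\lambda^2.\tag{A.6}$$

If $k<r$, then $\sigma=0$ and $\Phi=\bar\lambda^2$, so the right side is at most $Cr^*\lambda^2$. If $k=r$, then $k\ge r^*\max\{1,Kc_K\}$, so $k\Phi$ absorbs the multiples of $\Phi$ on the right. In both cases $\|\Delta\|_F^2\le Cr^*\lambda^2$, which proves (a).

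For (b), suppose $k=r$. Then (A.6) gives
$$\big(\rho-\max\{1+c_K,Kc_K\}\big)\bar\lambda^2\le C\epsilon\lambda^2,$$
which is false for small $\epsilon$. Hence $k<r$, and we finish by the standard rank-deficiency argument (Journée et al., 2010). The Hessian quadratic form of $F$ in the direction $(\dot U,\dot V)$ is
$$\nabla^2\mathcal L(X)[\dot UV^\top+U\dot V^\top]+2\langle G,\dot U\dot V^\top\rangle+\lambda(\|\dot U\|_F^2+\|\dot V\|_F^2).\tag{A.7}$$
By balance, there is a unit vector $z$ with $Uz=0$ and $Vz=0$. The direction $(az^\top,bz^\top)$ gives $a^\top Gb\ge-\lambda$ for all unit vectors $a,b$. Thus $\|G\|_2\le\lambda$, and $-G\in\lambda\,\partial\|X\|_*$. So $X$ solves the convex problem, and its balanced factors minimize $F$. ∎

## A.2 Proof of Theorem 5.4(c)

The function $F$ is coercive, so it has a global minimizer. It therefore suffices to show that two second-order stationary points $Z_1,Z_2$ agree up to an orthogonal transformation.

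Put $\sigma^*=\sigma_r(X^*)\ge\sqrt r\lambda/\epsilon$. Then $X^\circ=X^*$. Part (a) and (A.5) give
$$\|X_i-X^*\|_F\le C\epsilon\sigma^*,\qquad\|G_i\|_2\le C\epsilon\sigma^*\qquad(i=1,2).$$
Align both $Z_2$ and $Z^\circ=[U^\circ;V^\circ]$ optimally with $Z_1$. Then $Z_1^\top Z_2$ is symmetric. Set $H=Z_1-Z_2$ and $\bar Z=[\bar U;\bar V]=(Z_1+Z_2)/2$. By (C.1), Lemma D.2 and the triangle inequality,
$$\|\bar Z-Z^\circ\|_F^2\le C\epsilon^2\sigma^*.$$

Stationarity gives $\langle G_1,X_2-X_1\rangle=\lambda\langle Z_1,H\rangle+\langle G_1,H_UH_V^\top\rangle$. Add the analogous identity for $Z_2$ and use $\ell_{ij}''\ge1$. This gives
$$\|X_1-X_2\|_\Omega^2+\lambda\|H\|_F^2\le-\langle G_1+G_2,H_UH_V^\top\rangle.\tag{A.8}$$

**Step 1: a small exceptional set.** View $\Omega$ as a bipartite graph on $d$ vertices, with weight $w_{xy}=1/p_{ij}$ on the edge $xy$ representing $(i,j)$ and weight $0$ on non-edges. For nonnegative $f,f'\in\mathbb R^d$, Lemma A.1 applied to two rank-one matrices gives
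$$\sum_{x,y}w_{xy}f_xf'_y\le2\|f\|_1\|f'\|_1+C\omega\big(\|f\|_\infty\|f'\|_1+\|f\|_1\|f'\|_\infty\big).\tag{A.9}$$
For a vertex set $\mathcal S$, let $f^{\mathcal S}_y=|\bar Z_y-Z^\circ_y|^2+R\,\mathbf 1_{\mathcal S}(y)\le5R$. Starting from $\mathcal S=\emptyset$, repeatedly add a vertex $x\notin\mathcal S$ with $\sum_yw_{xy}f_y^{\mathcal S}>\epsilon\sigma^*$.

Suppose $|\mathcal S|$ reaches $m=\lceil\omega\rceil$. Every $x\in\mathcal S$ still satisfies that inequality, since $f^{\mathcal S}$ only grows. Also $\|f^{\mathcal S}\|_1\le C\epsilon^2\sigma^*$ by (A.1). Then (A.9), with $f=\mathbf 1_{\mathcal S}$ and $f'=f^{\mathcal S}$, gives $m\epsilon\sigma^*\le Cm\epsilon^2\sigma^*$, a contradiction. So the process stops with
$$|\mathcal S|\le\omega,\qquad\sum_yw_{xy}f_y^{\mathcal S}\le\epsilon\sigma^*\quad\text{for all }x\notin\mathcal S.\tag{A.10}$$

**Step 2: curvature outside $\mathcal S$.** A prime on a matrix now means that its rows in $\mathcal S$ are set to zero. We have $X_1-X_2=H_U\bar V^\top+\bar UH_V^\top$. Zeroing its rows and columns in $\mathcal S$ leaves
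$$W+H'_U(\bar V'-V^\circ)^\top+(\bar U'-U^\circ)H_V'^\top,\qquad W=H'_UV^{\circ\top}+U^\circ H_V'^\top\in\mathcal T.$$
Lemma A.1 gives $\|W\|_\Omega^2\ge\frac12\|W\|_F^2$. Row $y$ of $\bar Z'-Z^\circ$ has squared norm at most $f_y^{\mathcal S}$, so (A.10) controls the other two terms:
$$\|X_1-X_2\|_\Omega^2\ge\tfrac14\|W\|_F^2-2\epsilon\sigma^*\|H'\|_F^2.$$
Expanding the square gives
$$\|W\|_F^2\ge\sigma^*\|H'\|_F^2-\|U^{\circ\top}H_U'-H_V'^\top V^\circ\|_F^2.$$
Balance and alignment give $\bar U^\top H_U-H_V^\top\bar V=\frac12(Z_2^\top Z_1-Z_1^\top Z_2)=0$. Subtracting this identity,
$$\|U^{\circ\top}H_U'-H_V'^\top V^\circ\|_F\le\|\bar Z-Z^\circ\|_F\|H'\|_F+\sqrt{|\mathcal S|R}\,\|H\|_F.$$
Combining the last three displays with (A.1),
$$\|X_1-X_2\|_\Omega^2\ge(\tfrac14-C\epsilon)\sigma^*\|H'\|_F^2-C\epsilon\lambda\|H\|_F^2.$$

**Step 3: conclusion.** By (A.3), the rows or columns of $G_i$ in $\mathcal S$ have spectral norm at most $C\epsilon\lambda$. So the right side of (A.8) is at most $C\epsilon\sigma^*\|H'\|_F^2+C\epsilon\lambda\|H\|_F^2$. Hence
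$$(\tfrac14-C\epsilon)\sigma^*\|H'\|_F^2+(1-C\epsilon)\lambda\|H\|_F^2\le0,$$
which forces $H=0$. ∎

# B Proofs of Specific Examples

## B.1 Proof of Corollary 5.6

**Lemma B.1.** Let the scores $\xi_{ij}=\ell'_{ij}(X^*_{ij})$ be independent, centered and independent of $\Omega$. Suppose either that $|\xi_{ij}|\le\gamma$ and $pd\ge\log d$, or that $\mathbb Ee^{|\xi_{ij}|/\gamma}\le2$ and $pd\ge\log^3d$. Then Condition 5.3 holds with $\zeta=\max\{C\gamma,L\alpha\}$, with probability at least $1-d^{-3}$.

*Proof.* Suppose $|\xi_{ij}|\le b$ and $\mathbb E\xi_{ij}^2\le C\gamma^2$. With the required probability, Lemma D.1 bounds $\|G^*\|_2$ by $C(\gamma\sqrt{d\omega}+b\omega)$ and every energy by $C(\gamma^2d+b^2\omega)$. Both bounds suffice when $b^2\omega\le C\gamma^2d$. In the first case take $b=\gamma$. In the second, truncate at $C\gamma\log d$ and recenter. Truncation changes no score outside an event of probability $d^{-5}$, and it shifts each mean by at most $\gamma d^{-5}$. ∎

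The scores $\psi'(X^*_{ij})-y_{ij}$ are centered. They are uniformly sub-exponential because $\psi$ is finite near $[-\alpha,\alpha]$. Corollary 5.6 now follows from Lemma B.1 and Theorem 5.4. ∎

## B.2 Proof of Theorem 5.7

Choose $a,b\in(-\alpha,\alpha)$ with $a\ne\pm b$ and $\kappa:=\psi''(a)/\psi''(b)>1+2\sqrt\rho$. Put $t=(\kappa-1)/(\kappa+1)$ and $s=(1,-1)^\top$. We first find a bad local minimum for a weighted norm $\|E\|_W^2=\sum W_{ij}E_{ij}^2$. We then make the Fisher information reproduce the weights, and finally add sampling and noise.

**Lemma B.2.** Let $Y=\sigma PQ^\top$ and $Y^*=\tau P^*Q^{*\top}$ have ranks $k$ and $k^*$, where $\sigma,\tau>0$ and the matrices $[P,P^*]$, $[Q,Q^*]$ have orthonormal columns. Suppose $|Y_{ij}|=t|Y^*_{ij}|$ for all $i,j$. Let $\mathcal E$ be a set containing every index with $Y_{ij}Y^*_{ij}<0$ and none with $Y_{ij}Y^*_{ij}>0$. Put $W=1$ on $\mathcal E$ and $W=\kappa$ elsewhere.

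Suppose that every matrix $N=P^*MQ^\top+PM^\top Q^{*\top}$ has at most a fraction $\eta$ of its squared Frobenius norm on $\mathcal E$, and that
$$2\sqrt{k/k^*}\,(1+\kappa\eta)<\kappa-1.$$
Then $Y$ is a strict local minimizer of $\|\cdot-Y^*\|_W^2$ among matrices of rank at most $k$.

*Proof.* Since $\kappa(1-t)=1+t$, we have $W\circ(Y-Y^*)=-(1+t)Y^*$. Let $E$ be small with $\operatorname{rank}(Y+E)\le k$, and put $E_1=P^{*\top}EQ$ and $E_2=P^\top EQ^*$. The Schur complement vanishes, so $P^{*\top}EQ^*=E_1(\sigma I+P^\top EQ)^{-1}E_2$. The objective therefore increases by
$$\|E\|_W^2-2(1+t)\frac\tau\sigma\operatorname{tr}(E_1E_2)+O(\|E\|_F^3).$$
Take $M=E_1+E_2^\top$. Then $\langle E,N\rangle=\|M\|_F^2$ and $\|N\|_F^2=2\|M\|_F^2$. Weighted Cauchy–Schwarz gives
$$4\operatorname{tr}(E_1E_2)\le\|M\|_F^2\le2(\kappa^{-1}+\eta)\|E\|_W^2.$$
Finally, $\tau/\sigma=\sqrt{k/k^*}/t$ and $(1+t)/t=2\kappa/(\kappa-1)$. So the quadratic part of the increase is at least a positive multiple of $\|E\|_W^2$. ∎

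**Step 1: weighted examples.** For each example, let $B$ be the matrix equal to $b$ on $\mathcal E$ and to $a$ elsewhere. Define $r=k+\operatorname{rank}B$ and $r^*=k^*+\operatorname{rank}B$.

For $\rho=1$ we use the known $2\times2$ example: $Y^*=J_2$, $Y=tss^\top$, and $\mathcal E$ the off-diagonal entries. Every $N$ is diagonal, so $\eta=0$ and Lemma B.2 applies. Here $r=r^*=3$.

For general $\rho$ we use a variant of the signed cube of Huang (2019); see also Alon and Zheng (2020). On the basis indexed by $x\in\{0,1\}^4$, let $\gamma_i$ flip bit $i$ and multiply by $(-1)^{x_1+\dots+x_{i-1}}$. Put $\gamma_5=\gamma_1\gamma_2\gamma_3\gamma_4$. These five matrices are symmetric, square to $I$, and anticommute. Thus $A=5^{-1/2}\sum_i\gamma_i$ is a symmetric involution with zero diagonal. Its support is the graph joining strings at Hamming distance $1$ or $4$. This graph is connected, has no triangle, and contains a $5$-cycle. The matrices $D_\pm=I\pm A$ are twice complementary projections of rank $8$, and they have equal absolute entries.

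We claim that no nonzero $N=D_-MD_+$ is supported on $\operatorname{supp}D_+$. Such an $N$ satisfies $AN=-N$ and $NA=N$. Since there are no triangles, on an edge $xy$ these equations read
$$N_{xy}=-A_{xy}N_{yy},\qquad N_{xy}=A_{xy}N_{xx}.$$
So the diagonal of $N$ changes sign across every edge. Connectivity and the odd cycle force it to vanish, and then $N=0$.

By compactness, every $D_-MD_+$ has at most a fraction $\eta_0<1$ of its squared norm on $\operatorname{supp}D_+$. By transposition, so does every $D_+MD_-$. Operator norms multiply under tensor products, so the corresponding fraction for $D_\pm^{\otimes l}$ is at most $\eta_0^l$.

Hadamard matrices $H_h$ exist for $h=2^i$ and $h=12^j$, and the ratios $2^i/12^j$ are dense in $(0,\infty)$. Choose orders with $\rho<h/h'<(\kappa-1)^2/4$, and set
$$Y_1=t\,H_h\otimes J_{h'}\otimes D_+^{\otimes l},\quad Y_1^*=J_h\otimes H_{h'}\otimes D_-^{\otimes l},\quad Y=I_u\otimes Y_1,\quad Y^*=I_u\otimes Y_1^*.$$
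Let $\mathcal E$ have indicator matrix $J_u\otimes\mathbf 1[Y_1\circ Y_1^*<0]$. The two summands of $N$ in Lemma B.2 are orthogonal, and each has at most a fraction $\eta_0^l$ of its squared norm on $\mathcal E$. So for large $l$ the lemma applies for every $u$, with $\eta=2\eta_0^l$ and $k/k^*=h/h'$. The rank of $B$ does not depend on $u$. Hence $r/r^*>\rho$ for large $u$.

**Step 2: realizing the weights as Fisher information.** For small $\delta>0$ put
$$X_0^*=B\otimes J_2+\delta\,Y^*\otimes ss^\top,\qquad\bar X_0=B\otimes J_2+\delta\,Y\otimes ss^\top.$$
These matrices have ranks $r^*$ and $r$, and their entries lie in $(-\alpha,\alpha)$. Let $f(X_0)$ be the population loss $\sum_{ij}[\psi(X_{0,ij})-\psi'(X^*_{0,ij})X_{0,ij}]$, shifted so that $f(X_0^*)=0$. With $e=(1,1)^\top$, write $X_0=\bar X_0+\delta E$, where
$$E=E_{11}\otimes ee^\top+E_{12}\otimes es^\top+E_{21}\otimes se^\top+E_{22}\otimes ss^\top.$$
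As $\delta\to0$, uniformly for bounded $E$,
$$\frac{f(X_0)}{2\psi''(b)\delta^2}\to\|E_{11}\|_W^2+\|E_{12}\|_W^2+\|E_{21}\|_W^2+\|Y+E_{22}-Y^*\|_W^2.\tag{B.1}$$

Fix $\theta>0$ smaller than both $\|Y-Y^*\|_F$ and the radius of strict minimality of $Y$. We claim that for small $\delta$, every $X_0$ of rank at most $r$ with $\|E\|_F=\theta$ satisfies $f(X_0)>f(\bar X_0)$.

Otherwise, take a sequence of counterexamples with $\delta\to0$ and $E$ convergent. The rank of $X_0$ equals that of
$$\begin{pmatrix}B+\delta E_{11}&\sqrt\delta E_{12}\\\sqrt\delta E_{21}&Y+E_{22}\end{pmatrix}.$$
Rank is lower semicontinuous, so the limit satisfies $\operatorname{rank}(Y+E_{22})\le k$. Then (B.1) and Lemma B.2 force the limit of $E$ to be $0$. This contradicts $\|E\|_F=\theta$.

Fix such a $\delta$, small enough that the closed Frobenius ball $\mathcal B$ of radius $\delta\theta$ around $\bar X_0$ lies in $\{\|X_0\|_\infty<\alpha\}$. Note that $X_0^*\notin\mathcal B$. By compactness there is $c_0>0$ with
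$$f\ge c_0\text{ on }\mathcal B,\qquad f\ge f(\bar X_0)+c_0\text{ on }\partial\mathcal B\cap\{\operatorname{rank}\le r\}.\tag{B.2}$$

**Step 3: sampling and noise.** Let $X^*=X_0^*\otimes J_q$, and let $\Xi$ be the indicator matrix of $\Omega$. Then
$$\nabla\mathcal L(X_0\otimes J_q)=G^*+p^{-1}\Xi\circ(\nabla f(X_0)\otimes J_q).$$
By Lemmas B.1 and D.1, both $\|G^*\|_2$ and $\|p^{-1}\Xi-J_{d_1}\|_2$ are at most $C\sqrt{d\omega}$, with probability at least $1-2d^{-3}$. The number of blocks is fixed. So, uniformly over $X_0$ in the convex hull of $\mathcal B$ and $X_0^*$,
$$\|\nabla\mathcal L(X_0\otimes J_q)-\nabla f(X_0)\otimes J_q\|_2\le C\sqrt{d\omega}\le\lambda.$$
Integrating along a segment gives $|\mathcal L(X_0\otimes J_q)-\mathcal L(X^*)-q^2f(X_0)|\le C\lambda d$.

Let $\pi(X)$ be the matrix of $q\times q$ block averages of $X$. Its rank is at most that of $X$, and $X-\pi(X)\otimes J_q$ is orthogonal to all block-constant matrices. If $\pi(X)\in\mathcal B$, convexity of $\mathcal L$ at $\pi(X)\otimes J_q$ therefore gives
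$$\mathcal L(X)+\lambda\|X\|_*\ge\mathcal L(X^*)+q^2f(\pi(X))-C\lambda d.\tag{B.3}$$
For $X_0\in\{\bar X_0,X_0^*\}$, balanced factors of $X_0\otimes J_q$ satisfy $F\le\mathcal L(X^*)+q^2f(X_0)+C\lambda d$.

Minimize the coercive function $F$ over the closed set $\{(U,V):\pi(UV^\top)\in\mathcal B\}$. If $\lambda\le cd$, then (B.2) and (B.3) show that the minimizer has $\pi(UV^\top)\notin\partial\mathcal B$. It is thus a local minimizer of $F$. Its value exceeds $\min F$ by at least $c_0q^2/2$, and $\|UV^\top-X^*\|_F\ge q\operatorname{dist}(X_0^*,\mathcal B)$. ∎

**Proof of the first two claims of Remark 5.9.** Outside $[-\alpha,\alpha]$, Step 3 used only that the loss is convex and bounded below. So it covers the unmodified logistic likelihood.

Wang et al. minimize $\mathcal L(UV^\top)+\frac18\|U^\top U-V^\top V\|_F^2$ subject to $\|[U;V]\|_{2,\infty}^2\le\alpha$. In the rank-three example take $a=0$ and $\alpha_1<b<\alpha$. Balanced factors of $X^*$ and of $\bar X_0\otimes J_q$ have squared row norms at most $b+\delta<\alpha$, so they are feasible. The feasible set is compact, and $\|UV^\top\|_*\le\alpha d$ on it. Hence (B.3), with $\lambda=C\sqrt{d\omega}$, gives the same conclusion once $pd/\log d$ is large. ∎

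# C Proofs of Technical Lemmas

## C.1 Proof of Lemma A.1

By homogeneity, assume $\Gamma=1$. Then $\|M\|_\infty\le2$. We approximate $M$ entrywise in stages $t=0,1,2,\dots$, and charge the updates of all stages to the same two potentials.

**Approximating $M_0$.** Start from $W=0$. In stage $t$, while some entry has $|(M_0-W)_{ij}|>2^{-t}$, add $\pm2^{-t}\nu^{-1}\mathcal P_{\mathcal T}(e_ie_j^\top)$ to $W$, with the sign of that entry. The potential $\nu\|M_0-W\|_F^2$ starts at most $1$. Each update lowers it by at least $2\cdot4^{-t}-4^{-t}=4^{-t}$.

**Approximating $AB^\top$.** Assume $A,B\ne0$, since otherwise there is nothing to do. Choose the integer $s\ge0$ with $2^{-s-1}<\|A\|_{2,\infty}\|B\|_{2,\infty}\le2^{-s}$. Rescale $A$ and $B$ to have equal largest row norms, and stack them. This gives a matrix $N$ with
$$AB^\top=2^{-s}N_UN_V^\top,\qquad\|N\|_{2,\infty}\le1,\qquad4^{-s}\|N\|_F^2\le2.$$
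Let $S=I+NN^\top$. For $\Theta\succ0$ define
$$\Psi(\Theta)=4^{-s}\big[\operatorname{tr}(\Theta S)-\log\det(\Theta S)-d\big]\ge0.$$
Start from $\Theta=I$, where $\Psi\le2$. Make no update in stages $t\le s+1$.

In stage $t\ge s+2$, put $\eta=2^{s-t}\le1/4$. For $x=e_i\pm e_{d_1+j}$ let $q_x=x^\top Sx/x^\top\Theta^{-1}x$. While some $|q_x-1|>2\eta$, update
$$\Theta\leftarrow\Theta+h\,\frac{xx^\top}{x^\top\Theta^{-1}x},\qquad h=-\eta\operatorname{sign}(q_x-1).$$
This keeps $\Theta\succ0$, and it changes $\Psi$ by
$$4^{-s}[hq_x-\log(1+h)]\le4^{-s}[h(q_x-1)+h^2]\le-4^{-t}.$$
Since $x^\top Sx\le6$, at the end of the stage $|x^\top(\Theta^{-1}-S)x|\le24\eta$ for all these $x$. By polarization, the upper right block of $2^{-s}\Theta^{-1}$ is within $12\cdot2^{-t}$ of $AB^\top$ entrywise. This also holds for $t\le s+1$, when that block is zero.

**Counting.** Let $M^{(t)}$ be the sum of the two approximations after stage $t$. Let $n_t$ be the total number of updates up to then, with $n_{-1}=0$. The potentials give $\sum_t4^{-t}(n_t-n_{t-1})\le3$. Hence
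$$\|M-M^{(t)}\|_\infty\le13\cdot2^{-t},\qquad\sum_t4^{-t}n_t\le4.$$
The matrix $M^{(t)}$ is determined by $\min\{s,t\}$ and a word of length $n_t+t+1$ that records the updates and the ends of stages. The alphabet has $6d_1d_2+1\le d^3$ letters. So, given $t$ and $n_t=m$, all sets $\{(i,j):|M^{(t)}_{ij}|>u\}$ belong to a deterministic family of size at most $d^{6(m+t+1)}$.

For an index set $\mathcal S$, write $|\mathcal S|_\Omega=\sum_{\mathcal S\cap\Omega}p_{ij}^{-1}$. Apply Lemma D.1 with $x=12(m+t+1)\log d$, and take a union bound over the families and over $m,t$. With probability at least $1-d^{-4}$, all these sets satisfy
$$\big||\mathcal S|_\Omega-|\mathcal S|\big|\le\delta|\mathcal S|+C\delta^{-1}\omega(m+t+1)\quad\text{for every }\delta\in(0,1].$$

**Summing over levels.** Let $\delta\le1/4$. For $u\in(0,2]$, let $t=t(u)$ be the least integer with $13\cdot2^{-t}\le\delta u$. Then $u\le26\cdot2^{-t}/\delta$, and
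$$\{|M|>u\}\subseteq\{|M^{(t)}|>(1-\delta)u\}\subseteq\{|M|>(1-2\delta)u\}.$$
Insert this into $\|M\|_\Omega^2=\int_0^22u\,|\{|M|>u\}|_\Omega\,du$. We obtain
$$\|M\|_\Omega^2\le\frac{1+\delta}{(1-2\delta)^2}\|M\|_F^2+C\delta^{-3}\omega\sum_t4^{-t}(n_t+t+1),$$
and the last sum is bounded by an absolute constant. The lower bound follows in the same way from
$$\{|M|>u\}\supseteq\{|M^{(t)}|>(1+\delta)u\}\supseteq\{|M|>(1+2\delta)u\}.$$
Rescaling $\delta$ by a constant finishes the proof. ∎

## C.2 Proof of Lemma A.2

Stationarity means $GV=-\lambda U$ and $G^\top U=-\lambda V$. Hence $\lambda U^\top U=-U^\top GV=\lambda V^\top V$. So $U=P\Sigma^{1/2}O^\top$ and $V=Q\Sigma^{1/2}O^\top$ for some $O$ with orthonormal columns. It follows that $GQ=-\lambda P$ and $G^\top P=-\lambda Q$, which gives the decomposition of $G$.

For one observed entry, write $x=X_{ij}$, $g=\ell'_{ij}(x)$ and $g_0=\ell'_{ij}(0)$. Then $g=g_0+wx$ with $w\in[1,\kappa]$, so
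$$gx=\frac{g(g-g_0)}w\ge\frac{g^2-g_0^2}{2w}\ge\frac{g^2}{2\kappa}-\frac{g_0^2}2.$$
Row $i$ of the stationarity equation gives $\lambda|U_i|^2=-\sum_jG_{ij}X_{ij}$. Therefore
$$\lambda|U_i|^2+\frac1{2\kappa}\sum_{j:(i,j)\in\Omega}\frac{\ell'_{ij}(X_{ij})^2}{p_{ij}}\le\frac12\sum_{j:(i,j)\in\Omega}\frac{\ell'_{ij}(0)^2}{p_{ij}}\le C\zeta^2d.$$
The last step uses $|\ell'_{ij}(0)|\le|\ell'_{ij}(X^*_{ij})|+\kappa\alpha$, Condition 5.3 and (A.2). Columns are treated identically, and $C\zeta^2d/\lambda\le R$ for small $\epsilon$. ∎

## C.3 Proof of Lemma A.3

Put $\Delta^\circ=X-X^\circ$. Both $Z$ and $Z^\circ=[U^\circ;V^\circ]$ are balanced, so direct expansion gives
$$\|ZZ^\top-Z^\circ Z^{\circ\top}\|_F^2=4\|\Delta^\circ\|_F^2-2\|U^\top U^\circ-V^\top V^\circ\|_F^2\le4\|\Delta^\circ\|_F^2.\tag{C.1}$$
Let $S$ and $S^\circ$ be the positive semidefinite square roots of $ZZ^\top$ and $Z^\circ Z^{\circ\top}$, and let $H=S-S^\circ$. Then $\|H\|_{2,\infty}^2\le4R$ and $\operatorname{rank}H\le k+r^*$.

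We use the Powers–Størmer argument. If $Hx=hx$ with $|x|=1$, then
$$|x^\top(S^2-S^{\circ2})x|=|h|\,x^\top(S+S^\circ)x\ge h^2.$$
Summing squares over an eigenbasis gives $\|H^2\|_F\le2\|\Delta^\circ\|_F$. Consequently $\|H\|_F^2\le2\sqrt{k+r^*}\|\Delta^\circ\|_F$.

Now $\Delta^\circ=M_0+H_UH_V^\top$, where $M_0=H_US_V^{\circ\top}+S_U^\circ H_V^\top\in\mathcal T$. The matrix $H_UH_V^\top$ is a block of $H^2$, so $\|M_0\|_F\le3\|\Delta^\circ\|_F$. Lemma A.1 with $\delta=\epsilon$, together with (A.1), gives
$$\|\Delta^\circ\|_\Omega^2\ge(1-C\epsilon)\|\Delta^\circ\|_F^2-C\epsilon(k+r^*)\lambda^2.$$
To pass from $\Delta^\circ$ to $\Delta$, use $\|x+y\|^2\ge(1-\epsilon)\|x\|^2-\epsilon^{-1}\|y\|^2$ once in each norm. In both norms, $X^*-X^\circ$ has squared size at most $C\epsilon^2r^*\lambda^2$. ∎

## C.4 Proof of Lemma A.4

Let $M$ be any matrix. Write $M=AB^\top$ with $\|A\|_F^2=\|B\|_F^2=\|M\|_*=:N$, and put $h^2=\delta\sqrt{\Lambda/\omega}$. We split the entries into three groups.

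The first group consists of entries with $|A_i|\le h$ and $|B_j|\le h$. Apply Lemma A.1 to this submatrix of $M$. Its contribution to $\langle D,M\rangle$ is then at most
$$\tfrac12\|g\|_\Omega^2+\tfrac12(1+\delta)\|M\|_F^2+C\delta^{-3}\omega h^2N.$$

The second group consists of entries with $|A_i|>h$ and $|A_i|\ge|B_j|$. Let $\hat M_{ij}=M_{ij}/|A_i|$ on this group and $\hat M_{ij}=0$ elsewhere. By Cauchy–Schwarz and the bound on row energies, the group contributes at most $\sqrt{\Lambda N}\|\hat M\|_\Omega$. It is covered by the disjoint rectangles $\mathcal I_t\times\mathcal J_t$, $t\ge0$, where
$$\mathcal I_0=\{i:|A_i|>h\},\qquad\mathcal J_0=\{j:|B_j|\le h\},$$
$$\mathcal I_t=\{i:|A_i|>2^{t-1}h\},\qquad\mathcal J_t=\{j:2^{t-1}h<|B_j|\le2^th\}\qquad(t\ge1).$$
On rectangle $t$, the matrix $(\langle A_i,B_j\rangle/|A_i|)$ has
$$\Gamma^2\le\sum_{j\in\mathcal J_t}|B_j|^2+4^th^2|\mathcal I_t|.$$
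These bounds sum to at most $7N$, because $i\in\mathcal I_t$ implies $4^th^2\le4|A_i|^2$. Apply Lemma A.1 on each rectangle with accuracy parameter $1$. This gives $\|\hat M\|_\Omega^2\le2\|M\|_F^2/h^2+C\omega N$. So the second group contributes at most
$$\delta\|M\|_F^2+\Big(\frac\Lambda{\delta h^2}+C\sqrt{\Lambda\omega}\Big)N.$$

The remaining entries obey the same bound, with rows and columns exchanged. Altogether, with $\theta=C\delta^{-2}\sqrt{\Lambda\omega}$,
$$\langle D,M\rangle\le\tfrac12\|g\|_\Omega^2+\tfrac12(1+5\delta)\|M\|_F^2+\theta\|M\|_*.$$
To conclude, choose $M$ with the singular vectors of $D$ and singular values $(\sigma_i(D)-\theta)_+/(1+5\delta)$. ∎

## C.5 Proof of Lemma A.5

Assume $G_\perp\ne0$. Choose unit vectors $a,b$ with $P^\top a=0$, $Q^\top b=0$ and $a^\top Gb=-\|G_\perp\|_2$. Let $m=\epsilon^{-4}\omega$. Obtain $a',b'$ by zeroing the coordinates of absolute value above $m^{-1/2}$. Each vector has at most $m$ such coordinates. So (A.3) and (A.1) give
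$$a'^\top Gb'\le-\|G_\perp\|_2+C\epsilon\lambda.$$

Let $z$ be a unit eigenvector of $U^\top U$ for its least eigenvalue, which is $\sigma$. Put $u=Uz$ and $v=Vz$. Then $|u|^2=|v|^2=\sigma$, and all coordinates of $u,v$ are at most $\sqrt R$ in absolute value. Since $a\perp u$ and $b\perp v$, both $|\langle a',u\rangle|$ and $|\langle b',v\rangle|$ are at most $\sqrt{mR}$. Thus $M=a'v^\top+ub'^\top$ satisfies
$$\|M\|_F^2\le2\sigma+2mR\le2\sigma+2\epsilon\lambda.$$

With $\beta=(mR)^{1/4}$, write $M=[\beta a',\,u/\beta]\,[v/\beta,\,\beta b']^\top$. This factorization has $\Gamma^2\le4(R+\sigma/m)$. Lemma A.1 with $\delta=\epsilon$ gives $\|M\|_\Omega^2\le2\sigma+C\epsilon(\sigma+\lambda)$. Finally, (A.7) in the direction $(a'z^\top,b'z^\top)$ yields
$$0\le\kappa\|M\|_\Omega^2+2a'^\top Gb'+2\lambda.$$
Substituting the two bounds proves the lemma. ∎

## C.6 Proof of Lemma A.6

Let $N=(I-PP^\top)X^*(I-QQ^\top)$, with singular values $\tau_1,\dots,\tau_{r^*}$, zeros allowed. The transverse component of $\Delta$ is $-N$, and its remaining component is $X+N-X^*$. Put $\beta=(K+1)/(2K)$, so that $K\beta^2=1+c_K$. The inner product to be bounded equals $I_1+I_2$, where
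$$I_1=K\|(X+\beta\lambda PQ^\top+N)-X^*\|_F^2-c_Kk\lambda^2,$$
$$I_2=\|G_\perp\|_F^2+(K+1)\langle G_\perp,N\rangle+K\|N\|_F^2.$$

Let $s=\sigma+\beta\lambda$, and note that $Ks^2=\Phi+c_K\lambda^2$. The singular values of $X+\beta\lambda PQ^\top+N$ are the $\tau_j$ together with $k$ numbers that are at least $s$. By the Eckart–Young theorem, its squared distance from a matrix of rank at most $r^*$ is at least $ks^2+\sum_j\min\{\tau_j,s\}^2-r^*s^2$. Hence
$$I_1\ge k\Phi-K\sum_j(s^2-\tau_j^2)_+.$$

Let $a_j,b_j$ be the singular vectors of $N$. Put $\gamma_j=-a_j^\top G_\perp b_j$, with $\gamma_j=0$ if $\tau_j=0$. Then
$$I_2\ge\sum_j\big[\gamma_j^2-(K+1)\gamma_j\tau_j+K\tau_j^2\big]\ge-\sum_jc_K\min\{\gamma_j^2,K\tau_j^2\},$$
where we minimized each summand over $\tau_j$ or over $\gamma_j$.

It remains to bound the total amount subtracted for each $j$.

- If $\tau_j\ge s$, it is at most $c_K(\sqrt K\lambda+K\sigma)^2\le Kc_K\Phi$.
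- If $\tau_j<s$, it is at most $K(s^2-\tau_j^2)+Kc_K\tau_j^2\le\max\{1,c_K\}(\Phi+c_K\lambda^2)$. Moreover, $c_K(\Phi+c_K\lambda^2)\le c_K(1+c_K)\Phi\le Kc_K\Phi$.

Summing over the $r^*$ indices proves the lemma. ∎

# D Other Auxiliary Lemmas

**Lemma D.1** (Bernstein's inequality; Tropp, 2012). Let $A_i$ be independent centered $m_1\times m_2$ random matrices with $\|A_i\|_2\le b$. Let $v=\max\{\|\sum\mathbb EA_iA_i^\top\|_2,\|\sum\mathbb EA_i^\top A_i\|_2\}$. For $x>0$,
$$\mathbb P\Big(\Big\|\sum A_i\Big\|_2>\sqrt{2vx}+bx\Big)\le(m_1+m_2)e^{-x}.$$

**Lemma D.2** (Tu et al., 2016). For $Z,Z'\in\mathbb R^{d\times r}$ with $\sigma_r(Z')>0$,
$$\min_{O^\top O=I_r}\|Z-Z'O\|_F^2\le\frac{\|ZZ^\top-Z'Z'^\top\|_F^2}{2(\sqrt2-1)\sigma_r(Z')^2}.$$
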